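# THE EXPONENTIAL COST OF ESTIMATING INTRINSIC DIMENSION FROM VOLUMES OF BALLS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multiscale SVD was proposed on the grounds that it needs nearly linearly many local samples in the intrinsic dimension, whereas volume-based estimators need exponentially many. We prove a precise form of the second claim, with a nearly sharp exponent. We consider noiseless uniform samples from closed manifolds of dimension at most $K$ and reach at least $1/2$, and estimators that see only the distances of independent pairs drawn at scales between $r$ and $1$. Let $r$ be small and $Kr^2$ large. With $e^{cKr^2}$ pairs, no such estimator improves on the order $Kr^2$ of the worst-case curvature bias. With $K^4\exp(C_\varepsilon(Kr^2)^{1+\varepsilon})$ pairs, the dimension can be found exactly. For large $k$ we also construct a homogeneous $k$-manifold of reach at least $0.9$, in very high codimension, on which the distance from any point to a random point has the same law as on $\mathbb S^{k+1}$, up to $Ce^{-ck}$ in total variation. Local PCA separates these two manifolds with $O(k)$ samples.

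***Keywords*—** Dimension estimation, correlation integral, multiscale SVD, lower bounds, reach

## 1. INTRODUCTION

A sample from a $k$-dimensional manifold reveals $k$ in two ways: the mass of a small ball grows like the $k$-th power of its radius, and the covariance in the ball has $k$ large eigenvalues. Little, Maggioni and Rosasco [13] built multiscale SVD (MSVD) on the second fact. They give a guarantee with about $k\log k$ local samples, and they assert without proof that methods built on the first fact, such as [9, 12, 20], generally need exponentially many. We ask how far this comparison can be taken.

The assertion is not obvious. On a flat manifold, $O(k^2)$ distances from the center of a ball determine $k$. Erba, Gherardi and Rotondo [6] fit the whole distribution of distances to that of a sphere, and report accurate estimates from small samples in high dimension. Curvature causes a bias at scale $r$, but extrapolation across scales reduces it [8], and on a fixed smooth manifold lowers its order from $r^2$ to $r^4$ [4]. One might therefore expect a multiscale volume method to match MSVD.

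The earlier results known to us do not decide this. Eckmann and Ruelle [5] count the global samples needed to read a slope from a log-log plot. The lower bounds of [11, 22] concern global samples and apply to all estimators, so they cannot separate volumes from covariances. Grillet and Souto [10] and Andersson [1] analyze particular volume-based estimators at scales small enough to control the bias. Mémoli and Needham [15] characterize spheres, under curvature conditions, by their exact distance distributions.

We show that the cost of volume-based estimation is governed by $kr^2$. The curvature bias cannot be removed with fewer than exponentially many samples in $kr^2$, and a slightly larger exponent removes it entirely, with no control of the manifold beyond its reach. We then give one pair of manifolds on which volumes fail at every center, while the largest-gap rule of [13] succeeds with linearly many samples.

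## 2. SETTING AND MAIN RESULTS

**Definitions.** Let $\mu$ be the normalized volume measure of $\mathcal M\subset\mathbb R^D$, and $B_z(r)$ the closed Euclidean ball. The correlation integral is
$$V(r)=\int\mu(B_z(r))\,d\mu(z).$$
Let $\nu_{\mathcal M,r}$ be the law on $[0,r]$ with distribution function $V(\cdot)/V(r)$. It is the law of the distance between two independent samples, given that this distance is at most $r$.

As in [13], $X_{z,r}$ is a sample conditioned to lie in $B_z(r)$, and $\Delta_i$ is the difference between the $i$-th and $(i+1)$-st largest eigenvalues of a covariance matrix. We call $\mathcal M$ *homogeneous* if Euclidean isometries preserving it act transitively on it. In that case $|X_{z,r}-z|$ has law $\nu_{\mathcal M,r}$ for every $z\in\mathcal M$. The letters $c,C$ denote positive constants, absolute unless stated otherwise.

### 2.1. Assumptions on the Geometry

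A manifold is *admissible* if it is a smooth compact submanifold without boundary of some $\mathbb R^D$, of dimension $k\ge1$ and reach at least $1/2$. It need not be connected. These assumptions replace those of [13], whose theorem we do not use, and there is no noise.

Let $P_p$ be the projection onto $T_p\mathcal M$. We use the following standard facts [3, 7, 16], where $r_0$ is a sufficiently small absolute constant.

* **(G1)** The second fundamental form satisfies $|\mathrm{II}_p(u,v)|\le2|u||v|$, and $|P_p^\perp(y-p)|\le|y-p|^2$ for $y\in\mathcal M$.
* **(G2)** If $|m-p|<1/2$ and $m-p\perp T_p\mathcal M$, then $p$ is the unique point of $\mathcal M$ nearest to $m$.
* **(G3)** For $\rho\le r_0$, the set $\mathcal M\cap B_p(\rho)$ is a normal graph $\{p+u+f(u)\}$ over a subset of $T_p\mathcal M$ containing $\{|u|\le\rho/2\}$. Here $|f(u)|\le C|u|^2$ and $\|Df(u)\|\le C|u|$, so the volume element satisfies $1\le J(u)\le e^{Ck|u|^2}$.

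In particular $\operatorname{vol}(\mathcal M\cap B_p(\rho))\le(C\rho^2/k)^{k/2}$ for $\rho\le r_0$.

### 2.2. Assumptions on the Estimator

A *volume-based estimator* with budget $n$ and smallest scale $r$ chooses $n$ radii $r_i\in[r,1]$, possibly adaptively and at random. For each radius it receives a fresh draw from $\nu_{\mathcal M,r_i}$. It then returns an arbitrary function $\hat k$ of what it has seen. It is not charged for the work of finding close pairs.

Let $\mathcal E(K,r,n)$ be the infimum of those $e\ge0$ for which some such estimator has $\mathbb P(|\hat k-\dim\mathcal M|\le e)\ge2/3$ on every admissible $\mathcal M$ of dimension at most $K$.

### 2.3. Main results

**Theorem 2.1.** *Let $r\le r_0$ and $Kr^2\ge C$.*

1. *If $n\ge Cr^{-4}$, then $\mathcal E(K,r,n)\le CKr^2$.*
2. *If $n\le e^{Kr^2/64}$, then $\mathcal E(K,r,n)\ge Kr^2/64$.*
3. *For every $\varepsilon>0$, if $n\ge K^4\exp(C_\varepsilon(Kr^2)^{1+\varepsilon})$, then $\mathcal E(K,r,n)=0$.*

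Part 1 is the familiar bias bound for Takens' single-scale estimator [20]. Part 2 says that its order is optimal until the budget is exponential in $Kr^2$. By parts 2 and 3, if $K\to\infty$ with $Kr^2\ge\log K$, exact recovery costs $\exp((Kr^2)^{1+o(1)})$ draws. The estimator in part 3 is not claimed to be computationally efficient.

The examples for part 2 are disconnected, and they exploit the averaging over centers in $V$. The next example does neither.

**Theorem 2.2.** *For integers $1\le j\le ck$ there is a homogeneous manifold $\mathcal T$, diffeomorphic to $\mathbb S^k$, with reach at least $0.9$, lying in the unit sphere of $\mathbb R^D$ for some $D\le2(k+1)^{k/j}$, such that:*

1. *For every $r\in(0,2]$,*
$$d_{\rm TV}(\nu_{\mathcal T,r},\nu_{\mathbb S^{k+j},r})\le Cj\,e^{-ckr^2/j}.$$
2. *Let $\mathcal M$ be $\mathcal T$ or $\mathbb S^{k+j}$, and let $z\in\mathcal M$, $r\le1$, $n\ge Ck$. With probability at least $1-C/k$, the largest gap of the empirical covariance of $n$ independent copies of $X_{z,r}$ is $\Delta_{\dim\mathcal M}$.*

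Thus for $j=1$, at any center and any scale $r\le1$, distances from the center need $ce^{ckr^2}$ local samples to distinguish the two manifolds, and singular values need $Ck$. The example also limits estimators that reuse their samples.

**Corollary 2.3.** *There is $c'>0$ with the following property. Let $N\ge2$ and suppose $j=\lfloor c'k/\log(kN)\rfloor\ge1$. Draw $x_1,\dots,x_N$ independently from $\mu$, and let $\ell_i$ be the sorted list of distances from $x_i$ to the other points. Let $\phi$ be any measurable function with values in $[0,2k]$. On at least one of $\mathcal T$ and $\mathbb S^{k+j}$, the estimate $\phi(\ell_1)$ errs by at least $j/2$ with probability at least $0.49$. On at least one of them, $N^{-1}\sum_i\phi(\ell_i)$ has absolute bias at least $0.49j$.*

*Proof.* Apply Theorem 2.2 with $r=2$. The two laws of $\ell_1$ are within $CNje^{-ck/j}\le1/(100k)$ in total variation if $c'$ is small. So the two error probabilities sum to at least $0.99$, and the two expectations differ by at most $0.02$. ∎

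This covers the estimator of [12], clipped to $[0,2k]$, together with any correction computed separately at each center. Some restriction on combining the lists is necessary. Almost surely each distance occurs in exactly two lists, so all the lists together determine the sample up to isometry.

## 3. THE CURVATURE BIAS

**Lemma 3.1.** *For an admissible $k$-manifold and $0<a<b\le r_0$,*
$$\log\frac{V(b)}{V(a)}=k\,(1+O(b^2))\log\frac ba,$$
*where the factor $1+O(b^2)$ lies in $[1/2,2]$.*

*Proof.* Put $v(\rho)=\operatorname{vol}(\mathcal M\cap B_z(\rho))$. By (G1), the field $P_y(y-z)$ has divergence $k(1+O(\rho^2))$ in this ball and length $\rho(1+O(\rho^2))$ on its boundary. The divergence theorem and the coarea formula give $\rho v'(\rho)=k(1+O(\rho^2))v(\rho)$. Integrate in $\rho$ and average over $z$. ∎

*Proof of Theorem 2.1, part 1.* If $\rho\sim\nu_{\mathcal M,r}$, then $\mathbb P(\log(r/\rho)>y)=e^{-ky(1+O(r^2))}$. So $\log(r/\rho)$ has mean $(1+O(r^2))/k$ and variance $O(k^{-2})$. Take the reciprocal of its sample mean and apply Chebyshev's inequality. ∎

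*Proof of Theorem 2.1, part 2.* Let $j=2\lfloor Kr^2/32\rfloor$ and $k=K-j$. On a round $K$-sphere of radius $1/(2\sqrt\kappa)$, with $0<\kappa\le1$, the volume at distance $\rho\le1$ from a point has density
$$|\mathbb S^{K-1}|\,\rho^{K-1}(1-\kappa\rho^2)^{K/2-1}.$$
A finite union of such spheres, placed far apart, is admissible. By repeating spheres, the volume-weighted distribution of $\kappa$ can be made to converge weakly to the law with density proportional to $\kappa^{j/2-1}$. After normalization, $V'$ then converges uniformly on $[0,1]$ to
$$\rho^{K-1}\int_0^1(1-\kappa\rho^2)^{K/2-1}\kappa^{j/2-1}d\kappa\ \propto\ \rho^{k-1}\,\mathbb P(\xi\le\rho^2),$$
where $\xi\sim\mathrm{Beta}(j/2,K/2)$. Since
$$\mathbb E(1-\xi)^{-K/4}=\prod_{i=0}^{j/2-1}\frac{K/2+i}{K/4+i}\le2^{j/2},$$
we have $\mathbb P(\xi>r^2/4)\le2^{j/2}e^{-Kr^2/16}\le e^{-Kr^2/32}$.

Fix $r'\in[r,1]$. The limiting law at radius $r'$ is the flat law $k\rho^{k-1}d\rho/r'^k$, conditioned on $\xi\le\rho^2$ with $\xi$ independent. That event fails with probability at most $e^{-Kr^2/32}+2^{-k}$. The flat law is itself a limit of the laws on large round $k$-spheres.

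We thus obtain admissible manifolds of dimensions $K$ and $k$ whose laws are within $3e^{-Kr^2/32}$ in total variation at every $r'\in[r,1]$. Couple the draws one at a time. The two transcripts differ with probability at most $3ne^{-Kr^2/32}<1/3$. Hence $\mathcal E\ge j/2\ge Kr^2/64$. ∎

## 4. A HOMOGENEOUS TWIN OF THE SPHERE

For real $d\ge2$, let $w_d(t)\propto(1-t^2)^{d/2-1}$ be a probability density on $(-1,1)$, with distribution function $W_d$. For integer $d$, it is the density of the inner product of two random points of $\mathbb S^d$. The increasing odd map
$$q=W_{k+j}^{-1}\circ W_k$$
carries the law of inner products on $\mathbb S^k$ to that on $\mathbb S^{k+j}$. We show that $q$ has nonnegative Taylor coefficients, so that Schoenberg's construction [19] realizes it by an embedding. This is a spherical analogue of the classical snowflake embeddings. We then truncate the series to obtain positive reach.

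### 4.1. The quantile map

**Lemma 4.1.** *There is a random odd positive integer $Z$ with $q(t)=\mathbb E\,t^Z$.*

*Proof.* Fix $d$ and consider the recurrence
$$b_{i-1}=\frac{2i-1}{2i-1+d}\,b_i+\frac d{2i-1+d}\cdot\frac{2i-1}{2id},\qquad i\ge1.$$
The product of the factors $(2i-1)/(2i-1+d)$ tends to zero. Iteration therefore gives a solution in which $b_i$ is a convex combination of the numbers $(2l-1)/(2ld)$ with $l>i$. Thus $p_i=b_i/(2i+1)$ satisfies
$$\frac1{(2i+2)d}\le p_i\le\frac1{(2i+1)d},\qquad(2i-1+d)p_{i-1}=(2i+1)p_i+\frac1{2i}.$$
In particular $p_i$ decreases to zero. For $u(t)=\sum_{i\ge0}p_it^{2i+1}$, the recurrence gives
$$\big((1-t^2)uw_d\big)'=\big((1-t^2)u'-d\,t\,u\big)w_d=\Big(p_0+\tfrac12\log(1-t^2)\Big)w_d.$$
This function and $\partial_dw_d$ both integrate to zero, and they differ by a constant multiple of $w_d$. So they are equal, and $\partial_dW_d=(1-t^2)uw_d$. Consequently $y(d)=W_d^{-1}(W_k(t))$ solves
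$$y'=-(1-y^2)u(y)=-p_0y+\sum_{i\ge1}(p_{i-1}-p_i)y^{2i+1}.$$

An Euler step of size at most $1$ for this equation is an odd probability generating function, and so is a composition of such steps. For $t\in[0,1)$ the iterates stay in $[0,t]$, where the vector field $-\partial_dW_d/w_d$ is smooth in $(d,y)$. Hence the compositions converge to $q(t)$ as the step size tends to zero. The limit has nonnegative coefficients, only in odd degrees, and they sum to $q(1-)=1$. ∎

**Lemma 4.2.** *Let $\delta=j/(k+j)$. For $0\le t<1$,*
$$1-q(t)\le(1-t)^{1-\delta},\qquad1-q(t)-(1-t)q'(t)\le\delta(1-t)^{1-\delta}.$$

*Proof.* Put $\Lambda_d(t)=d\,(1-W_d(t))/((1-t)w_d(t))$. In $\int_t^1w_d(x)dx$, substitute either $1-x=s(1-t)$ or $1-x^2=s^{2/d}(1-t^2)$. This gives
$$\Lambda_d(t)=d\int_0^1\Big(s^2+\frac{2s(1-s)}{1+t}\Big)^{d/2-1}ds=(1+t)\int_0^1\frac{ds}{\sqrt{1-(1-t^2)s^{2/d}}}.$$
The first expression is nonincreasing in $t$, and the second is increasing in $d$. Since $0\le q(t)\le t$,
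$$\frac{(1-t)q'(t)}{1-q(t)}=\frac k{k+j}\cdot\frac{\Lambda_{k+j}(q(t))}{\Lambda_k(t)}\ge1-\delta.$$
Integration gives the first claim, and the second follows. ∎

### 4.2. The embedding and its reach

Let $\eta\le1/200$ be a small absolute constant, fixed in Section 4.4. Assume $\delta\le\eta/6$, and let $L$ be the largest odd integer at most $\eta/\delta$. Then $L\ge\max(3,\eta/(2\delta))$. Set $Y=\min(Z,L)$ and
$$F(t)=\mathbb E\,t^Y=\sum_la_lt^l,\qquad m_1=F'(1),\qquad m_2=F''(1).$$
Lemma 4.2 at $t=1-1/L$ gives
$$\frac{m_2}{2eL^2}\le\mathbb P(\mathrm{Bin}(Y,1/L)=2)\le\mathbb P(\mathrm{Bin}(Z,1/L)\ge2)\le\delta L^{\delta-1}.$$
Since $L^\delta\le e^\eta$ and $Y$ is odd, we get
$$m_2\le6\delta L\le6\eta,\quad a_1\ge1-\eta,\quad m_1\le1+2\eta,\quad\mathbb P(Z>L)\le9\delta/L.\tag{1}$$

Define
$$\Phi(x)=\bigoplus_{l\le L}\sqrt{a_l}\,x^{\otimes l},\qquad\mathcal T=\Phi(\mathbb S^k).$$
Then $\langle\Phi(x),\Phi(y)\rangle=F(\langle x,y\rangle)$. The map $\Phi$ is an $O(k+1)$-equivariant embedding that scales tangent vectors by $\sqrt{m_1}$. So $\mathcal T$ is homogeneous, $\Phi$ preserves normalized volume, and $D\le2(k+1)^L\le2(k+1)^{k/j}$.

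Write $t=\langle x,y\rangle=1-s$. The chord $\Phi(y)-\Phi(x)$ has squared length $2(1-F(t))\in[2a_1s,2m_1s]$. Its tangential part at $\Phi(x)$ has squared length $F'(t)^2(1-t^2)/m_1$. Since $F'(t)\ge m_1-m_2s$, we have $F'(t)^2\ge m_1^2-2m_1m_2s$. The normal part therefore has squared length at most
$$2m_1s-(m_1-2m_2s)s(2-s)\le(m_1+4m_2)s^2.$$
By Federer's criterion [7, Theorem 4.18], the reach is at least $\tau$ if every chord $v$ has normal part at most $|v|^2/(2\tau)$. Hence
$$\operatorname{reach}(\mathcal T)\ge\frac{a_1}{\sqrt{m_1+4m_2}}\ge\frac{1-\eta}{\sqrt{1+26\eta}}\ge0.9.$$

### 4.3. Volumes: proof of Theorem 2.2, part 1

Let $P$ and $Q$ be the laws of $F(t)$ and $q(t)$ when $t\sim w_k$. These are the laws of inner products on $\mathcal T$ and on $\mathbb S^{k+j}$. At $y=F(t)$,
$$\frac{dP}{dQ}(y)=\frac{q'(t)}{F'(t)}\Big(\frac{1-q(t)^2}{1-F(t)^2}\Big)^{(k+j)/2-1}.$$
For $0\le t\le1-1/L$, the sequence $lt^{l-1}$ is nonincreasing for $l\ge L$. So (1) gives
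$$0\le F-q\le9\delta t^L/L,\qquad0\le F'-q'\le9\delta t^{L-1},\qquad1-F^2\ge1/L.$$
Thus $|\log(dP/dQ)|\le Cjt^{L-1}$. Using symmetry and $1-|y|\le m_1(1-|t|)$, we obtain
$$\Big|\log\frac{dP}{dQ}(y)\Big|\le Cje^{-L(1-|y|)/2}\qquad\text{when }1-|y|\ge2/L.\tag{2}$$

Put $a=r^2/2\le2$. The ball of radius $r$ corresponds to $I=[1-a,1]$. We claim the bound $Cje^{-La/16}$, which suffices because $L\ge\eta k/(2j)$. We may assume that this bound is at most $1$, and hence that $La\ge16$. Then (2) applies on $G=\{|y|\le1-a/8\}$.

If $F(t)>1-a/8$, then $t>1-a/8$, and Lemma 4.2 gives $1-q(t)\le(a/8)L^\delta\le a/4$. So both $P(G^c)$ and $Q(G^c)$ are at most $2Q([1-a/4,1])$.

In the variable $s=1-y$, the density of $Q$ is proportional to $(s(2-s))^{(k+j)/2-1}$. Doubling $s\le1/2$ multiplies $s(2-s)$ by at least $4/3$. Hence $Q([1-a/4,1])\le(3/4)^{k/2}Q(I)$, and altogether
$$|P-Q|(I)\le\big(Cje^{-La/16}+4(3/4)^{k/2}\big)Q(I).$$
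The second term is absorbed by the first, since $La\le4\eta k$. The conditional laws on $I$ are within $|P-Q|(I)/Q(I)$ in total variation, which proves the claim. ∎

### 4.4. Singular values: proof of Theorem 2.2, part 2

We treat $\mathcal T$. The sphere is the case $F(t)=t$, in dimension $k+j$. The preimage of $B_z(r)$ is a cap
$$\{(u,\sqrt{1-|u|^2}):|u|\le b\},\qquad b^2\le3/4.$$
The vector $u$ has density proportional to $(1-|u|^2)^{-1/2}\in[1,2]$. Its covariance is $\lambda I_k$ with $\lambda\ge b^2/(k+2)$.

The uniform law on a $k$-ball is a projection of the uniform law on a $(k+1)$-sphere. The logarithmic Sobolev inequality on spheres is stable under projections, bounded changes of density and products [2]. So every $1$-Lipschitz function $G$ of $(u_1,\dots,u_n)$ satisfies
$$\mathbb P(G>\mathbb EG+s)\le e^{-cks^2/b^2}.\tag{3}$$

Divide the centered data matrix by $\sqrt{n\lambda}$ and split its columns into three blocks. Centering removes any constant shift of the rows and does not increase the operator norm.

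* **Tangential block.** By (3), $u/\sqrt\lambda$ is isotropic and subgaussian with an absolute constant. The standard bound for such rows [21, Theorem 5.39], with (3) for the sample mean, puts all $k$ singular values in $\sqrt{a_1}(1\pm C\sqrt{k/n})$, with probability at least $1-Ce^{-k}$.
* **Height.** The last coordinate of the cap exceeds its minimum by at most $b^2-|u|^2$, which has second moment at most $16b^4/k^2$. By Markov's inequality this column has norm at most $0.04$, with probability at least $1-C/k$.
* **Higher tensors.** These form a map $\psi(u)$ with Lipschitz constant at most $2\sqrt{m_1-a_1}\le\sqrt{12\eta}$. For a unit vector $\alpha\in\mathbb R^n$, the function $|\sum_i\alpha_i(\psi(u_i)-\mathbb E\psi)|$ is $\sqrt{12\eta}$-Lipschitz, with mean at most $\sqrt{12\eta}\,b$. Apply (3) over a $1/2$-net of at most $5^n$ vectors $\alpha$. The block has norm at most $C\sqrt\eta$, with probability at least $1-e^{-n}$.

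Choose $\eta$ small and $n/k$ large. The first $k$ singular values of the whole matrix then lie in $[0.9,1.1]$, and the others are at most $0.1$. Hence $\Delta_k\ge0.8\lambda$, while every other gap is at most $0.4\lambda$. ∎

## 5. AN EXACT VOLUME-BASED ESTIMATOR

For $\operatorname{Re}t>0$ and a vector $x$ in any Euclidean space, write $\gamma_t(x)=(2\pi t)^{-k/2}e^{-|x|^2/(2t)}$. For an admissible $k$-manifold and $R\le r_0/3$, define
$$h(t)=\frac1{\operatorname{vol}\mathcal M}\iint_{x,y\in\mathcal M,\ |x-y|\le R}\gamma_t(x-y)\,dx\,dy.$$
For real $t$, curvature changes $h$ by a factor $e^{O(k^2t)}$. For complex $t$, taking absolute values inside the integral loses a factor $C^k$, even on a plane. We show that this loss does not occur in $h$, which allows extrapolation to small scales.

**Proposition 5.1.** *For $0<\theta<\pi/2$ there are $B\ge8$ and $C$, depending only on $\theta$, such that*
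$$|h(t)|\le Ce^{Ck^2|t|}\qquad\text{if }|\arg t|\le\theta\text{ and }Bk|t|\le R^2.$$
*For real $t$ in this range, also $h(t)\ge\frac12e^{-Ck^2t}$.*

### 5.1. A complex partition of unity

Define the shape operator by $\langle A_p(w)u,v\rangle=\langle\mathrm{II}_p(u,v),w\rangle$. Let $g$ be a standard Gaussian vector in $\mathbb R^D$.

**Lemma 5.2.** *Let $s\in\mathbb C$ with $k|s|\le1/32$. Let $X$ be real symmetric with $\|X\|\le a^2\le1$, and put $Q=I-X-\sqrt sA_p(g)$. Then*
$$\mathbb E\det(QQ^*+a^2I)^{1/2}\le2e^{3ka^2+12k^2|s|}.$$

*Proof.* For positive semidefinite $S$ we have $\det S\le e^{\operatorname{tr}S-k}$. So the quantity to be averaged is at most
$$\exp\big(3ka^2+|s|^{1/2}|\operatorname{tr}A_p(g)|+|s|\,\|A_p(g)\|_{\rm HS}^2\big).$$
By (G1), $\operatorname{tr}A_p(g)$ is Gaussian with variance at most $4k^2$. Also $\|A_p(g)\|_{\rm HS}^2$ is a quadratic form in $g$ with norm at most $4k$ and trace at most $4k^2$. The exponentials of twice the two random terms thus have means at most $2e^{8k^2|s|}$ and $e^{16k^2|s|}$. Apply Cauchy–Schwarz. ∎

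For $p\in\mathcal M$ and $m\in\mathbb R^D$, set
$$Q_s=I-A_p(m-p)-\sqrt sA_p(g),\qquad\chi_s(p,m)=\gamma_s(P_p(p-m))\,\mathbb E\det Q_s.$$
For real $s$, this is a Gaussian integrated over normal spaces against Weyl's tube Jacobian [23], in the manner of Mathai and Quillen [14]. The expectation is a polynomial in $s$, so $\chi_s$ is holomorphic for $\operatorname{Re}s>0$. Fix a smooth cutoff $\varphi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$.

**Lemma 5.3.** *Suppose $3\rho\le r_0$, $\operatorname{dist}(m,\mathcal M)\le\rho/2$, $|\arg s|\le\pi/6$ and $Ck|s|\le\rho^2$. With $\varphi_m(p)=\varphi(|p-m|/\rho)$,*
$$\Big|\int_{\mathcal M}\varphi_m(p)\chi_s(p,m)\,dp-1\Big|\le Ce^{-\rho^2/(20|s|)}.$$

*Proof.* Call the integral $S(s)$. By (G2), the field $P_p(p-m)$ vanishes on the support of $\varphi_m$ only at the nearest point $p_*$. Its derivative there is $I-A_{p_*}(m-p_*)$, which is positive definite. Laplace's method gives $S(s)\to1$ as $s\downarrow0$.

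For real $s$, let $G_s$ be the density of $\mathcal N(m,sI_D)$. Let $\Xi(p,v)=p+v$ on the normal bundle. In frames adapted to the normal connection, $D\Xi=\operatorname{diag}(I-A_p(v),I)$. Hence
$$S(s)=\iint\varphi_m(p)\,G_s(p+v)\det D\Xi\;dv\,dp.$$
We have $\partial_sG_s=\operatorname{div}Y$ with $Y(w)=-(w-m)G_s(w)/(2s)$. The Piola identity reads
$$\big((\operatorname{div}Y)\circ\Xi\big)\det D\Xi=\operatorname{div}\big(\operatorname{adj}(D\Xi)\,(Y\circ\Xi)\big).$$
Integrating by parts, with Gaussian decay in the fibers, gives
$$S'(s)=\frac1{2s}\int_{\mathcal M}\gamma_s(P_p(p-m))\,\big\langle\nabla\varphi_m,\ \mathbb E[\operatorname{adj}Q_s]\,P_p(p-m)\big\rangle\,dp.$$
With the pairing extended bilinearly, both sides are holomorphic, so the identity holds for $\operatorname{Re}s>0$.

On the support of $\nabla\varphi_m$ we have $\rho\le|p-m|\le2\rho$, and (G1) gives
$$|P_p^\perp(p-m)|\le|p-p_*|^2+\rho/2\le3\rho/4.$$
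Thus $|P_p(p-m)|\ge\rho/2$ there. Since $\|\operatorname{adj}Q\|\le\det(QQ^*+I)^{1/2}$, Lemma 5.2 gives $\mathbb E\|\operatorname{adj}Q_s\|\le C^k$. The support has volume at most $(C\rho^2/k)^{k/2}$. Therefore
$$|S'(s)|\le\frac1{|s|}\Big(\frac{C\rho^2}{k|s|}\Big)^{k/2}e^{-\rho^2/(10|s|)}\le\frac1{|s|}e^{-\rho^2/(20|s|)}.$$
Integrate along $(0,|s|]$ and then along the circular arc to $s$. ∎

### 5.2. Proof of Proposition 5.1

For the lower bound, fix $x$ and use (G3) at $x$. Keep only $|u|^2\le2kt$. This set has $\gamma_t$-mass at least $1/2$, and $|f(u)|^2/t\le Ck^2t$ on it.

For the upper bound, constants may depend on $\theta$. They do not depend on $B$ until $B$ is fixed. Put
$$\rho^2=Bk|t|,\qquad\sigma^2=\frac{|t|}{\cos\theta},\qquad s=\sigma^2-\frac t4,\qquad\omega=1-\frac t{2\sigma^2}.$$
Then $|\omega|<1$, $|\arg s|\le\pi/6$, and $|s|$ is comparable to $|t|$. In $\mathbb R^k$,
$$\int_{|u|\ge a}\big(|\gamma_t(u)|+|\gamma_s(u)|\big)\,du\le C^ke^{-ca^2/|t|}\qquad(a\ge0).\tag{4}$$

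**Localization.** By (G3) and (4), restricting the integral defining $h$ to $|x-y|\le\rho$ changes $h$ by at most $C^ke^{-cBk}$. Next, insert the integral of Lemma 5.3 with $m=(x+y)/2$. This causes an error of the same form. For large $B$,
$$|h(t)|\le1+\sup_p\Big|\iint_{|x-y|\le\rho}\varphi_m(p)\chi_s(p,m)\gamma_t(x-y)\,dx\,dy\Big|.\tag{5}$$

Fix $p$. Only $x,y\in B_p(3\rho)$ contribute, so write $x=p+u+f(u)$ and $y=p+v+f(v)$. Set $X(u)=A_p(f(u))/2$. Apart from the cutoffs, the integrand becomes $\gamma_s(\frac{u+v}2)\gamma_t(u-v)\Psi(u,v)$, where
$$\Psi(u,v)=J(u)J(v)\,e^{-|f(u)-f(v)|^2/(2t)}\,\mathbb E\det\big(I-X(u)-X(v)-\sqrt sA_p(g)\big).$$
We extend $\Psi$ by zero when $u$ or $v$ lies outside the graph domain.

The cutoffs equal $1$ when $|u-v|\le\rho/2$ and $|u+v|\le\rho$. By (4), removing them costs at most $C^ke^{-cBk}\sup|\Psi|$. Fix $B$ large enough for (5) and for this cost to be at most $\sup|\Psi|$.

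**Cancellation.** Let $\|\Psi\|_*$ be the infimum of $\sup|\alpha|\cdot\sup|\beta|$ over representations $\Psi(u,v)=\langle\alpha(u),\beta(v)\rangle$ by measurable maps into a separable Hilbert space. This is the Schur multiplier norm [17]. It dominates $\sup|\Psi|$, and tensor products show that it is submultiplicative.

Let $H_\iota$ be the orthonormal Hermite polynomials for $\gamma_{\sigma^2}$. Mehler's formula, valid for complex $|\omega|<1$, states that
$$\gamma_s\big(\tfrac{u+v}2\big)\gamma_t(u-v)=\gamma_{\sigma^2}(u)\gamma_{\sigma^2}(v)\sum_{\iota\in\mathbb N^k}\omega^{|\iota|}H_\iota(u)H_\iota(v).$$
Expanding $\alpha$ and $\beta$ in this basis and applying Cauchy–Schwarz gives
$$\Big|\iint\gamma_s\big(\tfrac{u+v}2\big)\gamma_t(u-v)\Psi(u,v)\,du\,dv\Big|\le\|\Psi\|_*.$$
So the integral in (5) is at most $2\|\Psi\|_*$ in absolute value.

**The multiplier.** The factor $J(u)J(v)$ has norm at most $e^{Ck\rho^2}$. Expanding $e^{\langle f(u),f(v)\rangle/t}$ in tensor powers shows that the exponential factor has norm at most $e^{2\sup|f|^2/|t|}\le e^{C\rho^4/|t|}$.

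For the determinant, choose $a^2\le1$, an absolute multiple of $\rho^2$, with $\|X(u)\|\le a^2$. Put $Q(u)=I-X(u)-\sqrt sA_p(g)$. Then
$$Q(u)-X(v)=\begin{pmatrix}Q(u)&aI\end{pmatrix}\begin{pmatrix}I\\-X(v)/a\end{pmatrix}.$$
By Cauchy–Binet, the determinant is the bilinear pairing of two vectors of $k\times k$ minors. Their lengths are
$$\det\big(Q(u)Q(u)^*+a^2I\big)^{1/2}\qquad\text{and}\qquad\det\big(I+X(v)^2/a^2\big)^{1/2}\le e^{ka^2/2}.$$
Only the first vector depends on $g$, and Lemma 5.2 bounds the length of its expectation. Altogether,
$$\|\Psi\|_*\le2\exp\big(C(k\rho^2+\rho^4/|t|+k^2|s|)\big)\le2e^{Ck^2|t|}.\qquad∎$$

### 5.3. Separation of dimensions

**Lemma 5.4.** *For $0<\varepsilon<1$ there are $b\ge2$, $c_\varepsilon$ and $C_\varepsilon$, depending only on $\varepsilon$, with the following property. Suppose $(Kr^2)^{1+\varepsilon}\le c_\varepsilon K$, and put $R=br$. Then $3R\le r_0$. If two admissible manifolds have different dimensions, both at most $K$, their functions $U_i=V_i/V_i(R)$ satisfy*
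$$\zeta:=\sup_{[r,R]}|\log U_1-\log U_2|\ \ge\ \zeta_0:=\tfrac1{10}\exp\big(-C_\varepsilon(Kr^2)^{1+\varepsilon}\big).$$

*Proof.* Constants may depend on $\varepsilon$, and $c_\varepsilon$ is chosen last. The hypothesis gives $r^{2+2\varepsilon}\le c_\varepsilon$, so $r$ is as small as we need. Let the dimensions be $k_1=k$ and $k_2=k+j$ with $j\ge1$, and assume $\zeta\le1/10$.

Lemma 3.1 at radii $r$ and $2r$ gives $j\log2\le2\zeta+C(k+j)r^2$. Hence $j\le k$ and $j\le T:=Akr^2$, for an absolute constant $A\ge e^6$. Take $\theta=\pi/(2+2\varepsilon)$, the corresponding $B$ from Proposition 5.1, and $b^2=8AB$. On the sector
$$\Sigma=\{w:|\arg w|<\theta,\ 0<|w|<4T\},$$
the functions $E_i(w)=h_i(w/k^2)$ satisfy $|E_i(w)|\le Ce^{C|w|}$. For real $w$ they also satisfy $E_i(w)\ge\frac12e^{-Cw}$.

With $t=w/k^2$, there are constants $a_i>0$ such that
$$E_i(w)=a_iw^{-k_i/2}\mathcal L_i(w),\qquad\mathcal L_i(w)=e^{-R^2/(2t)}+\int_0^RU_i(\rho)\frac\rho te^{-\rho^2/(2t)}d\rho.$$
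Set $\phi(w)=(a_1/a_2)w^{j/2}$ and $E=E_1-\phi E_2$. On the real axis, $E=E_1(1-\mathcal L_2/\mathcal L_1)$.

*The function $E$ is small on $[2T,3T]$.* There $kt\in[2Ar^2,3Ar^2]$, so Lemma 3.1 gives
$$\mathcal L_1\ge e^{-k/2}U_1(\sqrt{kt})\ge e^{-k/2}(2A)^{k/4}U_1(r)\ge e^kU_1(r).$$
The range $\rho<r$ contributes at most $2U_1(r)$ to either $\mathcal L_i$. Hence $|1-\mathcal L_2/\mathcal L_1|\le2\zeta+2e^{-k}$, and
$$|E(w)|\le Ce^{Cw}(\zeta+e^{-k}).\tag{6}$$

*The function $E$ is not small at some point of size comparable to $j$.* On $(0,j]$ we have $|\log E_i|\le C_1j$. Let $\log\Gamma=8C_1+4$. Between $j/\Gamma$ and $j$, the function $\log\phi$ increases by $(4C_1+2)j$. So at one of these two points, call it $w_*$, we have $|\log\phi|\ge(2C_1+1)j$. There the two terms of $E$ differ by a factor of at least $e$. With $N=\max(1,\phi(w_*))$,
$$|E(w_*)|\ge\tfrac12Ne^{-C_1j}.\tag{7}$$

*Comparison.* On $\Sigma$ we have $|\phi(w)|\le N(|w|/w_*)^{j/2}\le Ne^{\Gamma|w|/2}$. So for large $C_2$, the function $G(w)=E(w)e^{-C_2(1+w)}/N$ is bounded by $1$ on $\Sigma$. By (6), it is bounded by $\zeta+e^{-k}<1$ on $[2T,3T]$. By (7) and $1\le j\le\Gamma w_*$, we have $\log|G(w_*)|\ge-Cw_*$.

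Let $\varpi$ be the harmonic measure of the slit $[2T,3T]$ in $\Sigma\setminus[2T,3T]$, seen from $w_*\le T$. The map $w\mapsto(w/4T)^{1+\varepsilon}$ sends this domain to a half-disc with a fixed slit. Hopf's lemma at the origin then gives $\varpi\ge c(w_*/T)^{1+\varepsilon}$.

The two-constants theorem [18] gives $\log|G(w_*)|\le\varpi\log(\zeta+e^{-k})$. Since $w_*\ge1/\Gamma$, it follows that
$$\zeta+e^{-k}\ge\exp\big(-C_\varepsilon(kr^2)^{1+\varepsilon}\big).$$
Finally $(kr^2)^{1+\varepsilon}\le c_\varepsilon k$. If $c_\varepsilon C_\varepsilon\le1/2$, then $e^{-k}$ is at most $e^{-1/2}$ times the right side, and the lemma follows. ∎

### 5.4. Proof of Theorem 2.1, part 3

We may assume $\varepsilon<1$, and constants may depend on $\varepsilon$. Suppose first that $(Kr^2)^{1+\varepsilon}\le c_\varepsilon K$. Divide $[r,R]$ into at most $CK$ intervals $[\rho_{i-1},\rho_i]$ with $\rho_i/\rho_{i-1}\le1+1/K$. On the $i$-th interval, the distribution function $V(\cdot)/V(\rho_i)$ is at least $e^{-2}$, by Lemma 3.1. Each value of $\log U$ on $[r,R]$ is a sum of at most $CK$ logarithms of such values.

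Take $CK^2\zeta_0^{-2}\log(2K)$ draws at each radius $\rho_i$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical distribution functions determine $\log U$ uniformly to within $\zeta_0/3$, with probability at least $0.9$. Return the dimension of any admissible manifold of dimension at most $K$ that fits the estimate to within $\zeta_0/3$. On this event the true manifold fits, and by Lemma 5.4 every manifold that fits has its dimension. The cost is at most $CK^4\zeta_0^{-2}$.

Suppose instead that $(Kr^2)^{1+\varepsilon}>c_\varepsilon K$. Run the same procedure with $r'<r$ defined by $(Kr'^2)^{1+\varepsilon}=c_\varepsilon$. It needs $CK^4$ draws. Simulate those at radii below $r$ by rejection from $\nu_{\mathcal M,r}$. The acceptance probability is at least $(r'/r)^{2K}\ge(c/K)^K$. By Markov's inequality, with probability at least $0.9$ the total cost is at most
$$\exp(CK\log2K)\le\exp\big(C(Kr^2)^{(1+\varepsilon)^2}\big).$$
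Stop if this budget is exceeded. The estimator is correct with probability at least $0.8$, and renaming $\varepsilon$ completes the proof. ∎

## 6. CONCLUSION

For noiseless uniform samples from manifolds with reach bounded below, the exponential cost that [13] attributes to volume-based methods is real. In the model of independent pairs, its exponent is $Kr^2$, up to a power $1+\varepsilon$ and an additive $O(\log K)$. The twin of the sphere shows that working separately at each center does not avoid this cost, while singular values on the same example need only linearly many samples. We leave open whether $\varepsilon$ can be removed, whether the upper bound extends to noise or nonuniform densities, and whether a twin exists in ambient dimension polynomial in $k$.
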